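# How much must fictitious play be weakened? A logarithmic threshold in two-person zero-sum games

Claude

*Autonomous unpublished manuscript*

**Abstract**

In weakened fictitious play a player may mix over all pure strategies whose total pay-off is within a tolerance $\gamma(n)$ of the best one, the range of the pay-offs being the unit. We ask how large the tolerance must be before some deterministic rule for choosing the mixtures, which sees only the past of the iteration, solves all large games quickly. For $N\times N$ games with $N$ large the threshold has order $\ln N$. With tolerance $7\ln N$ an explicit rule has duality gap at most $14(\ln N)/n$ after $n$ stages, and its strategies converge. With tolerance $(\ln N)/18000$ every rule has a game in which the gap stays at least $1/5$ during the first $\sqrt N$ stages. We also determine the order of the least constant $D$ for which a gap $D/n$ can be guaranteed. It is $(\ln N)^{1/\delta}$ for tolerances $\gamma_0n^\delta$ with $0<\delta\le1$, and $N$ for any fixed tolerance of at least $1$. For a fixed tolerance below $1/2$ and large $N$ there is no such constant.

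*AMS subject classification.* 91A05, 91A26, 68Q17.

*Key words:* weakened fictitious play, rate of convergence, lower bounds, two-person zero-sum games.

## 1 Introduction

Let $A\in\mathbb R^{r\times s}$ be the pay-off matrix of a large zero-sum game, in which player I maximizes over the rows and player II minimizes over the columns. The method of fictitious play of Brown [1951] approximates optimal strategies by letting each player repeatedly answer the accumulated past of the other with a best reply. Robinson [1951] proved convergence, and Shapiro [1958] bounded the error after $n$ stages by $O(n^{-1/(r+s-2)})$. Arbitrarily small exponents really occur. See Daskalakis and Pan [2014] for adversarial tie-breaking, and Wang [2025] and Abernethy, Lazarsfeld and Wibisono [2026] for slow plays without ties after the first stage.

Van der Genugten [1998] weakened the method. At stage $n$ a player may use any mixture of the strategies that are within a tolerance $\gamma(n)$ of the best. His bounds, like the convergence theorem of Leslie and Collins [2006], hold for *all* such mixtures, so they treat the tolerance as a source of error. His experiments with $\gamma(n)=\gamma_0n^\delta$ point the other way: weakening made the method faster, at a rate that hardly depended on the size of the game.

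We therefore treat the tolerance as a resource. *How much of it is needed before the best choice of the mixtures is fast in all large games?* We have not found this question in the literature.

With unlimited tolerance the answer is known. Optimistic exponential weights reach a duality gap $O((\ln N)/n)$ in $N\times N$ games (Rakhlin and Sridharan [2013], Syrgkanis et al. [2015]), but they keep positive weight on every strategy, however bad. Tsuchiya [2026] showed that this is optimal: every deterministic method can be held at a constant gap during order $\ln N$ stages. For unrestricted methods the delay cannot be made longer.

The paper has three aims. Firstly, we show that a tolerance of order $\ln N$ is enough for the optimal rate (section 3), and that the strategies themselves then converge (section 4). These sections use known tools.

Secondly, and mainly, we show that this order is necessary (sections 5 and 6). With constant tolerance $\gamma\geq 1$, every deterministic rule can be held at a constant gap during $Ne^{-9000\gamma}$ stages. So when $\gamma$ is a small multiple of $\ln N$, the logarithmic delay becomes a polynomial one. Our building block is a variant of Tsuchiya's construction. The new step is to chain polynomially many blocks so that the tolerance prevents the players from examining a block before its turn.

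Thirdly, we derive the order of the best a priori bound for the tolerances $\gamma_0n^\delta$ and for fixed tolerances outside $[1/2,1)$ (sections 2 and 7). Section 8 lists what is left open.

## 2 Rules and their a priori bounds

Let $a=\max a_{ij}-\min a_{ij}>0$ be the scale factor of $A$. At stage $n$ player I chooses a mixed strategy $\lambda(n)$, a row vector, and player II chooses $\mu(n)$, a column vector. These *updates* change the *scores* by

$$U(n)=U(n-1)+A\mu(n),\qquad V(n)=V(n-1)+\lambda(n)A. \tag{2.1}$$

The averages of the first $n$ updates are denoted by $p(n)$ and $q(n)$, and we put

$$\Delta(n)=\max U(n)-\min V(n).$$

Unless stated otherwise $U(0)=0$ and $V(0)=0$. Then $\Delta(n)/n=\max Aq(n)-\min p(n)A$ is the duality gap of $(p(n),q(n))$. In all cases

$$\Delta(n)\le\Delta(n-1)+a. \tag{2.2}$$

Let $\gamma(n)\ge0$ be a tolerance sequence, called the accuracy sequence by van der Genugten. Row $i$ and column $j$ are *eligible* at stage $n$ if, respectively,

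$$U_i(n-1)\ge\max U(n-1)-a\gamma(n),\qquad V_j(n-1)\le\min V(n-1)+a\gamma(n). \tag{2.3}$$

**Definition 2.1** A *rule* with tolerance sequence $\gamma(\cdot)$ assigns to $r,s,a$ and to the scores and updates before stage $n$ a pair $(\lambda(n),\mu(n))$ concentrated on eligible strategies. We write

$$D_N=\inf_{\text{rules}}\ \sup_{A\in\mathbb R^{N\times N},\ a>0}\ \sup_n\ \Delta(n)/a .$$

So $aD_N/n$ is the best guarantee of order $1/n$ for the gap. A rule is deterministic. It may use unlimited memory and computation, and the players may pool their information. It learns about $A$ only through $a$ and (2.1). Some restriction of this kind is needed, since players who know $A$ can use optimal strategies at every stage.

Put $\ell_r=\max\{1,\ln r\}$ and $\ell=\sqrt{\ell_r\ell_s}$.

**Theorem 2.2** *Let $m\ge0$, and let the initial scores and the first $m$ updates be arbitrary.*

*a) If $\gamma(n)\ge7\ell$ for $n>m$, then the updates (3.1) below are concentrated on eligible strategies and give $\Delta(n)\le\Delta(m)+14\ell a$ for all $n\ge m$.*

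*b) If $\gamma(n)\ge1$ for $n>m$, then some rule gives $\Delta(n)\le\Delta(m)+(r+s)a$ for all $n\ge m$.*

**Proof.** See section 3. ∎

**Theorem 2.3** *Let $\gamma\ge1$, and let $N$ and $T$ be positive integers with $T\le Ne^{-9000\gamma}$. Suppose that*

$$\min\{\gamma(n),n\}\le\gamma\quad\text{for all } n\le T.$$

*Then for every rule there is an $N\times N$ game in which*

$$\Delta(n)/n\ge a/5\quad\text{for all }n\le T.$$

**Proof.** See section 6, which rests on the main theorem 5.1. ∎

Together these give the following classification.

**Theorem 2.4**

*a) If $\gamma(n)\equiv\gamma<1/2$, then $D_N=\infty$ for all $N\ge N_0(\gamma)$.*

*b) If $\gamma(n)\equiv\gamma$ with $1\le\gamma\le(\ln N)/9000$, then $\frac1{10}Ne^{-9000\gamma}\le D_N\le2N$.*

*c) If $\gamma(n)\equiv\gamma\ge7\ln N$ and $N$ is large, then $c\ln N\le D_N\le14\ln N$, with an absolute constant $c>0$.*

*d) If $\gamma(n)=\gamma_0n^\delta$ with $\gamma_0>0$ and $0<\delta\le1$, then for large $N$*

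$$c_1(\ln N)^{1/\delta}\le D_N\le c_2(\ln N)^{1/\delta},$$

*where $c_1,c_2>0$ depend only on $\gamma_0$ and $\delta$.*

**Proof.** Part a) is proved in section 7. Part b) follows from theorem 2.2b) and from theorem 2.3 with $T=\lfloor Ne^{-9000\gamma}\rfloor$.

The upper bound in c) is theorem 2.2a) with $m=0$. For d), use best replies during the first $m=\lfloor(7\ln N/\gamma_0)^{1/\delta}\rfloor$ stages, and apply (2.2) and theorem 2.2a).

For the lower bounds, apply theorem 2.3 with $\gamma^*=(\ln N)/18000$ in place of $\gamma$, so that any $T\le\sqrt N$ is allowed. Take $T=\lfloor\gamma^*\rfloor$ in c) and $T=\lfloor(\gamma^*/\gamma_0)^{1/\delta}\rfloor$ in d). ∎

**Remark.** By b), $D_N$ has order $N$ for fixed $\gamma\ge1$, and $D_N=N^{1-o(1)}$ whenever $1\le\gamma=o(\ln N)$. The lower bound in c) is, up to the constant, that of Tsuchiya [2026].

## 3 Two fast rules

For $n\ge m+2$ put $\hat U=2U(n-1)-U(n-2)$ and $\hat V=2V(n-1)-V(n-2)$. For $n=m+1$ put $\hat U=U(m)$ and $\hat V=V(m)$. Choose

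$$\lambda_i(n)=\Big(\frac{(\hat U_i-\tau)_+}{6\ell a}\Big)^{\ell_r},\qquad \mu_j(n)=\Big(\frac{(\tau'-\hat V_j)_+}{6\ell a}\Big)^{\ell_s}, \tag{3.1}$$

where $\tau$ and $\tau'$ are such that the weights of each player sum to one. The rule needs storage of order $r+s$, and one product with $A$ on each side per stage.

This is optimistic regularized play in the sense of Syrgkanis et al. [2015]. The regularizer is a power with the classical exponent $1+1/\ln r$ of Nemirovski and Yudin [1983]. That such regularizers give weight only to near-best choices is known from Blondel, Martins and Niculae [2020]; see also Epasto et al. [2020]. The energy estimate below is of the kind used by Malitsky and Tam [2020].

**Proof of theorem 2.2a).** After renumbering the stages, rescaling, and subtracting a constant from $A$, we may take $m=0$, $a=1$ and $|a_{ij}|\le1/2$. Put $G=6\ell$.

Since $\lambda_i(n)\le1$ for all $i$, we have $\tau\ge\max\hat U-G$. The coordinates of $\hat U-U(n-1)$ differ by at most $1$. So $\lambda_i(n)>0$ implies $U_i(n-1)\ge\max U(n-1)-G-1$, and $i$ is eligible. The same holds for the columns.

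With $\alpha=1/\ell_r$, the vector $\lambda(n)$ maximizes $p\hat U-\psi_1(p)$ over the simplex, where

$$\psi_1(p)=\frac{G}{1+\alpha}\sum_ip_i^{1+\alpha}\in[0,G].$$

By the Cauchy–Schwarz inequality the Hessian of $\psi_1$ satisfies

$$G\alpha\sum_ip_i^{\alpha-1}x_i^2\ \ge\ \frac{G\alpha\|x\|_1^2}{\sum_ip_i^{1-\alpha}}\ \ge\ G\alpha r^{-\alpha}\|x\|_1^2\ \ge\ \kappa_1\|x\|_1^2,\qquad\kappa_1=\frac G{e\ell_r}.$$

Define $\psi_2$ and $\kappa_2$ in the same way for player II. Then $\sqrt{\kappa_1\kappa_2}=6/e>2$.

For pairs $\xi=(\lambda,\mu)$ put

$$\Psi(\xi)=\psi_1(\lambda)+\psi_2(\mu),\qquad \|\xi\|^2=\kappa_1\|\lambda\|_1^2+\kappa_2\|\mu\|_1^2,\qquad S\xi=(A\mu,-\lambda A).$$

For the natural pairing we have $\langle\xi,S\xi\rangle=0$ and

$$\langle\xi',S\xi\rangle\le\frac{\|\xi'\|\,\|\xi\|}{2\sqrt{\kappa_1\kappa_2}}\le\frac{\|\xi'\|^2+\|\xi\|^2}8. \tag{3.2}$$

Write $z_n=(U(n),-V(n))$ and $\xi_n=(\lambda(n),\mu(n))$. Put $\xi_0=0$ and $\eta_n=\xi_n-\xi_{n-1}$, and define

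$$F_n=\langle\xi_n,z_n\rangle-\Psi(\xi_n)+\tfrac18\|\eta_n\|^2.$$

The pair $\xi_n$ maximizes $\langle\xi,z_n-S\eta_n\rangle-\Psi(\xi)$, and $\Psi$ is $1$-strongly convex for our norm. So for every pair $\xi$ of mixed strategies, (3.2) gives

$$\begin{aligned}\langle\xi,z_n\rangle-\Psi(\xi)&\le\langle\xi_n,z_n\rangle-\Psi(\xi_n)-\tfrac12\|\xi-\xi_n\|^2+\langle\xi-\xi_n,S\eta_n\rangle\\&\le F_n-\tfrac38\|\xi-\xi_n\|^2.\end{aligned} \tag{3.3}$$

Take $\xi=\xi_{n+1}$ and use $\langle\xi_{n+1},z_n\rangle=\langle\xi_{n+1},z_{n+1}\rangle$. This gives

$$F_{n+1}\le F_n-\tfrac14\|\eta_{n+1}\|^2. \tag{3.4}$$

Finally $F_1\le\Delta(0)+(\kappa_1+\kappa_2)/8\le\Delta(0)+G/4$. Hence

$$\Delta(n)=\max_\xi\langle\xi,z_n\rangle\le F_n+2G\le\Delta(0)+14\ell.\qquad∎$$

**Proof of theorem 2.2b).** We take an implicit step in a guessed game. At stage $n>m$ choose a matrix $C=(c_{ij})$ with scale factor at most $a$ which reproduces the products $A\mu(k)$ and $\lambda(k)A$ for $m<k<n$. Such a matrix exists, since $A$ is one. Let $(\lambda,\mu)=(\lambda(n),\mu(n))$ be optimal strategies in the game with entries $U_i(n-1)+V_j(n-1)+c_{ij}$.

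Then $\lambda$ is concentrated on maximizers of $U(n-1)+C\mu$. The coordinates of $C\mu$ differ by at most $a$, so these rows are eligible. The same holds for $\mu$.

If $\lambda$ and $\mu$ both lie in the span of the corresponding updates of the stages $m+1,\dots,n-1$, then $A\mu=C\mu$ and $\lambda A=\lambda C$. In that case

$$\Delta(n)=\lambda\big(U(n-1)+C\mu\big)-\big(V(n-1)+\lambda C\big)\mu\le\Delta(n-1).$$

There are at most $r+s$ other stages, and (2.2) applies to them. ∎

## 4 Convergence of strategies

Van der Genugten [1998, section 4] asks whether, given the first updates, the later ones can be chosen so that $p(n)$ and $q(n)$ converge. For basic fictitious play there are games in which no tie-breaking achieves this (Moon [2026]). The next theorem gives a positive answer whenever eventually $\gamma(n)\ge7\ell$, in particular for all sequences $\gamma_0n^\delta$ with $\gamma_0,\delta>0$. For related results on optimistic methods see Hsieh, Antonakopoulos and Mertikopoulos [2021].

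**Theorem 4.1** *In theorem 2.2a) the updates $\lambda(n),\mu(n)$ converge to a pair of optimal strategies, and $p(n),q(n)$ converge to the same pair.*

**Proof.** We keep the normalization and notation of section 3, and let $v$ be the value of the game. By strict complementarity (Goldman and Tucker [1956]) there are optimal strategies $\xi^*=(p^*,q^*)$, with supports $I$ and $J$, such that $(Aq^*)_i<v$ for $i\notin I$ and $(p^*A)_j>v$ for $j\notin J$.

The sequence $\langle\xi^*,z_n\rangle\le\Delta(n)$ is bounded above. Its increments are $(p^*A\mu(n)-v)+(v-\lambda(n)Aq^*)$, and both terms are non-negative. Hence

$$\sum_n\Big(\sum_{i\notin I}\lambda_i(n)+\sum_{j\notin J}\mu_j(n)\Big)<\infty. \tag{4.1}$$

By (3.3) with $\xi=\xi^*$, the sequence $F_n$ is bounded below. So by (3.4) it converges, and $\eta_n\to0$.

Furthermore,

$$\max U(n)-nv\le\Delta(n)+V(0)q^*,\qquad p^*U(n)-nv\ge p^*U(0).$$

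So $U_i(n)-nv$ is bounded above for all $i$, and bounded for $i\in I$. The corresponding statements hold for $nv-V_j(n)$.

Let $\xi_{n_k}\to\bar\xi=(\bar\lambda,\bar\mu)$. By (4.1) the supports of $\bar\lambda$ and $\bar\mu$ lie in $I$ and $J$. Since $\eta_n\to0$, for every fixed $t$ we have

$$U_i(n_k+t)-U_i(n_k)-tv\to t\big((A\bar\mu)_i-v\big).$$

Boundedness forces $(A\bar\mu)_i=v$ for $i\in I$. Likewise $(\bar\lambda A)_j=v$ for $j\in J$. With (4.1) it follows that the increments of $\langle\bar\xi,z_n\rangle$ are summable. Therefore

$$R_n=F_n-\langle\bar\xi,z_n\rangle+\Psi(\bar\xi)=\langle\xi_n-\bar\xi,z_n\rangle+\Psi(\bar\xi)-\Psi(\xi_n)+\tfrac18\|\eta_n\|^2$$

converges.

In the last pairing we may replace $z_n$ by $(U(n)-nv,\ nv-V(n))$. Along $(n_k)$ the coordinates in $I$ and $J$ then contribute $o(1)$. In the other coordinates $\xi_n-\bar\xi$ is non-negative and tends to $0$, while the second factor is bounded above. So $\lim R_n\le0$. But $R_n\ge\frac38\|\xi_n-\bar\xi\|^2$ by (3.3), and thus $\xi_n\to\bar\xi$.

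The averages have the same limit. It is optimal because $\Delta(n)$ is bounded above. ∎

## 5 The main theorem

In this section we construct games that keep every weakened play busy, provided that certain orthogonality relations hold. Section 6 arranges these relations against a given rule.

The strategies are divided into layers. During $d$ stages the best strategies of the current layer remain hidden among the others, and they gain on all later layers. When they have been found, the next layer catches up. The layers beyond it catch up more slowly, so they are still ineligible when the next search begins. Throughout, the last layer earns at least $1$ per stage for each player.

Fix integers $\Gamma\ge10$ and $K\ge3$, and put

$$d=80\Gamma,\qquad\beta=1/80.$$

Partition the rows, and also the columns, into non-empty *layers* $1,\dots,K$. The layers of row $i$ and column $j$ are denoted by $l(i)$ and $l(j)$. A *thinning* of a function $f$ on a layer is a function on that layer which vanishes wherever $f\ne1$, has all its values in $\{1\}\cup[-\beta,\beta]$, and takes the value $1$ at least once.

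A *tower* consists of functions $g^k_t$ on the rows and $h^k_t$ on the columns, for *rounds* $k=1,\dots,K$ and $t=0,\dots,d$. The functions $g^k_t$ satisfy the two conditions below, and so do the functions $h^k_t$.

* We have $g^1_0\equiv1$. For $k\ge2$ we have $g^k_0=g^1_d$ on the layers $\ge k$ and $g_0^k=0$ on the other layers.
* All layers are *active* in round $1$, and only layer $k$ is active in round $k\ge2$. On an active layer $g^k_t$ is a thinning of $g^k_{t-1}$ for $1\le t\le d$. On the other layers $g^k_t=g^k_0$.

For sequences $g=(g_0,\dots,g_d)$ and $h=(h_0,\dots,h_d)$ put

$$B(g,h)=\sum_{t=1}^d(g_th_{t-1}-g_{t-1}h_t).$$

The matrix of the tower is $A=A^1+\dots+A^K$, where

$$A^k_{ij}=w^k_{ij}\,B\big(g^k(i),h^k(j)\big)+b^k_{ij}\,g^k_d(i)\,h^k_d(j). \tag{5.1}$$

Here $w^k_{ij}=2+\mathbf 1\{l(i)=k\}+\mathbf 1\{l(j)=k\}$. If $\min\{l(i),l(j)\}=k$ then $b^k_{ij}=b(l(i)-l(j))$, and otherwise $b^k_{ij}=0$. The function $b$ is given by $b(\pm1)=\pm2$ and $b(x)=\operatorname{sign}x$ for all other $x$.

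Interchanging $g$ and $h$ changes $A$ into minus its transpose. So every statement about player I and $U$ has a counterpart for player II and $-V$.

A *play* is a finite sequence of updates for $A$, started from zero scores, which uses only *near-best* strategies. These are the strategies whose current score is within $\Gamma$ of the best. Its *opening times* are defined as follows. We put $n_1=0$. For $k\ge2$, $n_k$ is the first time $n\ge d$ at which a row or a column in a layer $\ge k$ is near-best for $U(n),V(n)$. If the play has no such time, $n_k=\infty$.

The tower is *adapted* to the play if, for all $k,t$ and all stages $n\le n_k+t$ of the play,

$$\sum_{l(i)=l}g^k_t(i)\lambda_i(n)=0,\qquad\sum_{l(j)=l}h^k_t(j)\mu_j(n)=0\qquad(l=1,\dots,K). \tag{5.2}$$

**Theorem 5.1** *The matrix of a tower has entries in $[-5,5]$. If the tower is adapted to a play, then $n_{k+1}\ge n_k+d$ for $k\le K-2$, and $\Delta(n)\ge2n$ at all stages $n\le(K-2)d$ of the play.*

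**Proof.** The bound on the entries is lemma 5.3a). Induction on $k$ with lemma 5.4 gives the inequalities for the opening times, so that $n_{K-1}\ge(K-2)d$. It also shows that, up to time $n_{K-1}$, a fixed row gains at least $1$ per stage in $U$ and a fixed column gains at least $1$ per stage in $-V$. ∎

Three lemmas remain to be proved. A sequence $g$ has *level* $t\in\{1,\dots,d\}$ if $g_0=\dots=g_{t-1}=1$, $|g_t|\le\beta$, and all later terms vanish. The constant sequence $\mathbf 1$ has level $d+1$.

**Lemma 5.2** *Let $g$ and $h$ have levels $t$ and $u$. Then*

$$B(\mathbf 1,h)=1-h_d,\qquad B(g,\mathbf 1)=g_d-1,\qquad|B(g,h)|\le1+2\beta.$$

*If $t\le d$, then*

$$B(\mathbf 1,h)-B(g,h)\ \begin{cases}=0&\text{if }u\le t-2,\\ \ge-\beta(1+\beta)&\text{if }u=t-1,\\ \ge1-2\beta&\text{if }u\ge t.\end{cases}$$

**Proof.** The first two identities follow by telescoping. Let $t\le d$, and put $\theta=g_t$ and $h_{d+1}=0$. Then

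$$B(\mathbf 1,h)-B(g,h)=\sum_{\tau=t}^d(1-g_\tau)(h_{\tau-1}-h_{\tau+1})=(1-\theta)h_{t-1}+h_t+\theta h_{t+1}-h_d.$$

With $\theta'=h_u$, this equals

* $0$ if $u\le t-2$, and $(1-\theta)\theta'$ if $u=t-1$;
* $1-\theta+\theta'-h_d$ if $u=t$;
* $2-\theta+\theta\theta'-h_d$ if $u=t+1\le d$, and $2-h_d$ if $t+2\le u\le d$;
* $1$ or $1-\theta$ if $u=d+1$.

The three estimates follow. For $u\le t\le d$ we see that $B(g,h)$ is $1$, $1-(1-\theta)\theta'$ or $\theta-\theta'$. The bound on $|B|$ now follows from the first two identities and $B(g,h)=-B(h,g)$. ∎

A row $i$ in an active layer of round $k$ with $g^k_0(i)=1$ has a level in that round, namely the level of $g^k(i)$. Let $\mathcal D_k$ be the set of rows of level $\le d$ in round $k$. Let $\mathcal S_k$ be the non-empty set of rows in layer $k$ of level $d+1$ in round $k$. These $2K$ sets partition the rows. For $k\ge2$ the set $\mathcal D_k$ lies in layer $k$, whereas $\mathcal D_1$ can meet all layers. We use the same symbols for the corresponding sets of columns.

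The rows in $\mathcal S_k$ are identical, and we write $u_k$ for their score. For $k\ge 2$, the strategies in $\mathcal D_1,\dots,\mathcal D_{k-1}$ and $\mathcal S_1,\dots,\mathcal S_{k-2}$ are called *$k$-old*.

**Lemma 5.3** *a) All entries of $A$ lie in $[-5,5]$.*

*b) For $2\le k\le K-2$ the following pay-offs hold, where $\sigma=h^k_d(j)$.*

| row $i$ | $j\in\mathcal S_{k-1}$ | $j\in\mathcal D_k\cup\mathcal S_k$ |
|---|---|---|
| $k$-old | negative | negative |
| $\mathcal S_{k-1}$ | $0$ | $-2$ |
| $\mathcal D_k$ | $2$ | $4B(g^k(i),h^k(j))$ |
| $\mathcal S_k$ | $2$ | $4(1-\sigma)$ |
| $\mathcal S_{k+1}$ | $1$ | $3-\sigma$ |
| $\mathcal S_l$, $l\ge k+2$ | $1$ | $3-2\sigma$ |

**Proof.** a) If both sequences in (5.1) have a level, then lemma 5.2 gives $|A^k_{ij}|\le4.2$. Indeed, either $|g_dh_d|\le\beta$, or both sequences equal $\mathbf 1$ and $B=0$.

For $k\ge2$ we have $A^k_{ij}=0$ unless $k=\min\{l(i),l(j)\}$. So at most one term besides $A^1_{ij}$ occurs. Suppose that this minimum is $k\ge2$. If neither $i$ nor $j$ is in $\mathcal D_1$, then $A^1_{ij}=0$. If one of them is in $\mathcal D_1$, then its sequence in round $k$ is a multiple, by a factor in $[-\beta,\beta]$, of a sequence that has a level. In that case $|A^k_{ij}|\le4.2\beta$. This proves a).

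b) The last five lines follow from (5.1) and lemma 5.2. Let $i\in\mathcal D_l\cup\mathcal S_l$ be $k$-old. The columns considered have $h^l(j)=\mathbf 1$, so

$$A^l_{ij}=w^l_{ij}\big(g^l_d(i)-1\big)+b^l_{ij}\,g^l_d(i).$$

For $i\in\mathcal D_l$ this is at most $-2+4\beta$. For $i\in\mathcal S_l$ it equals $b^l_{ij}\le-1$. By the proof of a), the other rounds contribute at most $4.2\beta$. ∎

Consider now a play to which the tower is adapted. The coefficients in (5.1) depend only on the layers, so (5.2) gives

$$A^k\mu(n)=0,\qquad\lambda(n)A^k=0\qquad(n\le n_k). \tag{5.3}$$

In particular, for $l\ge2$ the rows in $\mathcal D_l$ have score $u_l$ up to time $n_l$.

*Epoch $k$* consists of the stages $n_k<n\le n_{k+1}$ of the play. If $n_k<\infty$, let $L$ be the value of $u_k-u_{k+1}$ at time $n_k$, and let $L'$ be its counterpart for player II. For $k=1$ we have $L=L'=0$.

For $k\ge2$ we say that $H(k)$ holds if at time $n_k$, for both players:

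1. $u_{k+1}=\dots=u_K$, and all $k$-old strategies have score at most $u_K$;
2. $L\ge23\Gamma$ and $|L-L'|\le2\Gamma$;
3. $u_{k-1}-u_k\le10\Gamma$.

The condition $H(1)$ is empty.

**Lemma 5.4** *Let $k\le K-2$ and $n_k<\infty$, and suppose that $H(k)$ holds. Then $u_K$ increases by at least $1$ at every stage of epoch $k$. If $n_{k+1}<\infty$, then $n_{k+1}\ge n_k+d$ and $H(k+1)$ holds.*

**Proof.** Let $m$ be the number of stages of the epoch played so far, and put

$$Z=\sum_{n=n_k+1}^{n_k+m}\ \sum_{l(j)=k}h^k_d(j)\mu_j(n).$$

Let $Z'$ be its counterpart, formed with $g^k_d$ and $\lambda$. Then $Z\le m$, and by (5.2) we have $Z=0$ as long as $m\le d$.

*a) The scores $u_l$.* We claim that $u_K$ gains at least $1$ per stage and that

$$u_k-u_{k+1}=L+m-3Z,\qquad u_{k+1}-u_K=Z,\qquad u_{k+2}=\dots=u_K. \tag{5.4}$$

Let $k=1$. By (5.3) only $A^1$ matters. Against a column in layer $1$, the rows in $\mathcal S_1$, $\mathcal S_2$ and $\mathcal S_l$ ($l\ge3$) earn $4(1-\sigma)$, $3-\sigma$ and $3-2\sigma$, where $\sigma=h^1_d(j)$. The other layers are used only in the first $d$ stages, when the terms containing $\sigma$ cancel on each layer by (5.2). So per unit of weight on those layers, $\mathcal S_1$ earns $3$ and all other $\mathcal S_l$ earn $2$. The claim follows.

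Let $k\ge2$. We show by induction on the stage that only $\mathcal S_{k-1}\cup\mathcal D_k\cup\mathcal S_k$ is used. As long as this is so, lemma 5.3b) gives the claim and keeps the scores of the $k$-old rows at most $u_K$. By (5.4),

$$\max U-u_K\ge\tfrac13(u_k-u_K)+\tfrac23(u_{k+1}-u_K)=\tfrac13(L+m)>\Gamma.$$

So the $k$-old rows are not near-best. The layers $>k$ are excluded by the definition of $n_{k+1}$. The same holds for the columns, and the induction is complete.

For $k\ge2$ the table also shows that

$$u_{k-1}-u_k\le10\Gamma-2m. \tag{5.5}$$

Hence $\mathcal S_{k-1}$ is not used after the first $6\Gamma$ stages of the epoch.

*b) Each of the levels $1,\dots,d$ receives little weight.* Give the strategies in $\mathcal S_{k-1}$ level $0$, and give the other strategies in use their level in round $k$. Let $x_t$ and $y_t$ be the total weights put on rows and on columns of level $t$ in the epoch so far. Put $X_t=\sum_{u\ge t}x_u$ and $Y_t=\sum_{u\ge t}y_u$.

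Let $i\in\mathcal D_k$ have level $t$ and layer $l$. Then

$$u_l-U_i\ge\tfrac32Y_t-5\beta\,y_{t-1}, \tag{5.6}$$

where the last term is absent if $t=1$.

To see this, note that the left side is $0$ at time $n_k$, and that columns of level $0$ do not change it. By (5.3), any other column $j$ contributes per unit of weight

$$w^k_{ij}\Big(B(\mathbf 1,h^k(j))-B(g^k(i),h^k(j))\Big)+b^k_{ij}\big(1-g^k_d(i)\big)h^k_d(j).$$

For $k\ge2$ the second term is zero. For $k=1$ it cancels on every layer $\ge2$, by (5.2). On layer $1$ we have $0\le b^1_{ij}\le2$, so there it is non-negative for level $d+1$, at least $-2\beta(1+\beta)$ for level $d$, and zero otherwise. Since $2\le w^k_{ij}\le4$, lemma 5.2 now gives (5.6).

We claim that throughout the epoch

$$x_t,\ y_t\le8\Gamma\qquad(1\le t\le d). \tag{5.7}$$

Suppose that this holds up to a given moment. Up to that moment (5.6) gives

$$u_l-U_i\ge\tfrac32Y_t-\tfrac12\Gamma. \tag{5.8}$$

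Since $Y_t$ is non-increasing in $t$, we obtain for $1\le t\le d+1$:

$$\text{if }Y_t>\Gamma,\text{ then no row of level }1,\dots,\min\{t,d\}\text{ is near-best.} \tag{5.9}$$

The same holds for $X_t$ and the columns.

Let $1\le t\le d$. When $x_t$ first reaches $6\Gamma$, it is less than $6\Gamma+1$, and at least $6\Gamma$ stages have passed. From then on player II uses only levels $>t$, by (5.5) and (5.9). After $\Gamma+1$ further stages we have $Y_t>\Gamma$, and $x_t$ stops growing. Thus $x_t\le7\Gamma+2\le8\Gamma$ one stage beyond the given moment as well. By symmetry and induction, (5.7)–(5.9) hold throughout the epoch.

*c) The players stay in step.* By (5.7), and by (5.2) if $k=1$,

$$|Z-Y_{d+1}|\le\beta y_d\le\Gamma/10. \tag{5.10}$$

The same holds for $Z'$ and $X_{d+1}$. In particular $X_{d+1},Y_{d+1}\le\Gamma/10$ for $m\le d$.

At later stages level $0$ is no longer used. If $Y_{d+1}>\Gamma$, then by (5.9) player I uses only level $d+1$, so $Y_{d+1}-X_{d+1}$ does not increase. Otherwise $Y_{d+1}\le\Gamma+1$ after the next stage. By symmetry $|X_{d+1}-Y_{d+1}|\le\Gamma+1$, and so

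$$|Z-Z'|\le2\Gamma. \tag{5.11}$$

*d) The end of the epoch.* Consider time $n_{k+1}<\infty$. By symmetry we may suppose that a row $i$ in a layer $l>k$ is near-best. There are three cases:

* if $i\notin\mathcal D_1$, then $U_i=u_l$ by (5.3);
* if $i\in\mathcal D_1$ and $k=1$, then $U_i\le u_l+\Gamma/2$ by (5.8);
* if $i\in\mathcal D_1$ and $k\ge2$, then $U_i\le u_K$ by a).

Moreover $Z\ge-\Gamma/10$ by (5.10). So (5.4) gives $U_i\le u_{k+1}+\Gamma$ in all cases. As $U_i\ge u_k-\Gamma$, we get

$$L+m-3Z\le2\Gamma.$$

For $k\ge2$ this is impossible if $m\le d$, since then $Z=0$ and $L\ge23\Gamma$. For $k=1$ we have $m\ge d$ by definition. Hence $n_{k+1}\ge n_k+d$.

With $|L-L'|\le2\Gamma$ and (5.11), we obtain for both players

$$u_k-u_{k+1}=L+m-3Z\le10\Gamma,\qquad\text{and hence}\qquad Z\ge(d-10\Gamma)/3\ge23\Gamma.$$

The value of $L$ for the next epoch is $Z$. So conditions 2 and 3 of $H(k+1)$ hold.

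For condition 1, by a) only $\mathcal D_k$ and $\mathcal S_{k-1}$ remain to be checked. By (5.4) we have $u_l\le u_K+Z+10\Gamma$ for all $l\ge k$. For $i\in\mathcal D_k$ in layer $l$, (5.8) and (5.10) give

$$u_l-U_i\ge\tfrac32\big(Z-\tfrac1{10}\Gamma\big)-\tfrac12\Gamma\ge Z+10\Gamma.$$

For $k\ge2$, (5.5) gives $u_k-u_{k-1}\ge2Z-10\Gamma\ge Z+10\Gamma$. So all these rows have score at most $u_K$. ∎

## 6 The proof of theorem 2.3

We build a tower while the rule is running. Tsuchiya [2026] also uses functions that are orthogonal to the earlier updates and keep the value $1$ on a fixed fraction of the remaining strategies, combined in a telescoping sum. Such sums appear earlier in Kornowski and Shamir [2024]. We need in addition that all values other than $1$ are small.

**Lemma 6.1** *Let $(v_j)_{j\in J}$ be a finite family in $\mathbb R^q$. There is a function $f:J\to\{1\}\cup[-\beta,\beta]$ with $\sum_jf_jv_j=0$ which takes the value $1$ at least $(|J|-80q^2)/81-q$ times.*

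**Proof.** Remove from $J$ successively $80q$ sets, each indexing a basis of maximal volume for the span of the vectors still present. Let $R$ be the rest, so that $|R|\ge|J|-80q^2$. By Cramer's rule, every $v_j$ with $j\in R$ is a combination of each of these bases with coefficients in $[-1,1]$.

Choose an extreme point $f$ maximizing $\sum_jf_j$ on the polytope

$$\Big\{f\in[-\beta,1]^R:\ \sum_jf_jv_j=0\Big\},$$

which contains $0$. At most $q$ coordinates of $f$ lie strictly between $-\beta$ and $1$. If $z$ coordinates equal $1$, then

$$0\le\sum_jf_j\le(1+\beta)(z+q)-\beta|R|.$$

So $z\ge|R|/81-q$.

Now replace the intermediate coordinates by $0$. The sum of their terms $f_jv_j$ is a combination of each basis with coefficients in $[-q,q]$. Spread it evenly over the $80q$ bases. This restores the equation with coefficients in $[-\beta,\beta]$. ∎

**Proof of theorem 2.3.** Take $\Gamma=\lceil10\gamma\rceil$, so that $800\le d\le880\gamma$. Put

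$$M=10^{4d}\le e^{8200\gamma},\qquad K=\lfloor N/M\rfloor.$$

Since $N\ge e^{9000\gamma}$, we have $K\ge3$ and $(K-2)d\ge N/M\ge T$. Divide the rows and the columns into $K$ layers of size at least $M$.

Every thinning will be obtained from lemma 6.1 with $q=2d$, applied to the set where the preceding function equals $1$. It can thus be made orthogonal to any $2d$ prescribed vectors. If $z$ and $z'$ count the ones before and after, then $z'\ge z/81-6d^2$, and so

$$z'+7d^2\ge(z+7d^2)/81.$$

A layer is thinned at most $2d$ times, and $M/81^{2d}>8d^2$. So the value $1$ never disappears.

We run the rule on tower matrices, announcing the scale factor $10$. All entries lie in $[-5,5]$. Hence at a stage $n\le T$ the rule uses only strategies within $10\min\{\gamma(n),n\}\le\Gamma$ of the best, and it generates a play in the sense of section 5.

We show by induction on $n\le T$ that some tower is adapted to the first $n$ stages which the rule generates on it. For $n=0$ any tower built with lemma 6.1 will do.

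Suppose that we have such a tower for $n-1$ stages, and let $\lambda(n),\mu(n)$ be the next choice of the rule. Let $k$ be the largest index with $n_k\le n-1$, and put $t=n-n_k$. Theorem 5.1 gives $k\le K-2$.

Order the pairs $(k',t')$ lexicographically. Keep all functions with index before $(k,t)$, and choose the others anew in this order. On active layers we choose the thinnings orthogonal to the updates of all stages $1,\dots,n$. This imposes at most $2d$ conditions. Indeed, a layer $l>k$ has had weight only in the first $d$ stages. Layer $k$ is thinned anew only if $t\le d$, and has had weight only in those stages and in the last $t$.

The renewed functions that are not obtained by thinning satisfy (5.2) for all stages up to $n$ as well. On each layer they are either zero, or equal to $g^1_d$ or $h^1_d$ on a layer $l>k$. In the latter case they are orthogonal to the updates of the stages up to $\min\{d,n\}$, and the layer has had no weight since.

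Next, the renewal does not change the first $n-1$ stages. Consider a product in (5.1) of a row function and a column function, one of which is renewed. Both factors then belong to a round $>k$, or both belong to round $k$ and have lower index at least $t-1$. Before and after the renewal, both satisfy (5.2) for all stages $n'\le n-1=n_k+t-1$. So this product contributes nothing to $A\mu(n')$ or $\lambda(n')A$. The rule therefore sees the same history and makes the same choices, including that of stage $n$.

For the functions that were kept, (5.2) asks nothing of stage $n$. This is clear in round $k$. In a round $k'<k$ it follows from $n_{k'}+d\le n_k<n$, which holds by theorem 5.1. So the new tower is adapted to $n$ stages, and the induction is complete.

For the final tower, theorem 5.1 gives $\Delta(n)\ge2n$ for $n\le T$. It remains to make the announced scale factor correct. Let $g$ and $h$ be the restrictions of $g^1_d$ and $h^1_d$ to layer $K$, extended by zero. Since $n_K\ge(K-2)d\ge T$, layer $K$ is not used in the stages $d+1,\dots,T$. So by (5.2), $g$ and $h$ are orthogonal to all updates up to stage $T$.

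Consequently, adding $c\,g(i)h(j)$ to the entries $a_{ij}$ does not change the first $T$ stages. The scale factor is continuous in $c$, is at most $10$ for $c=0$, and tends to infinity with $c$. For a suitable $c$ we have $a=10$, and then $\Delta(n)/n\ge2=a/5$ for $n\le T$. ∎

## 7 Tolerances below one half

A tolerance of $1$ allows a gap of order $1/n$, by theorem 2.2b). A tolerance below $1/2$ can leave the players without any choice. The next theorem implies theorem 2.4a).

**Theorem 7.1** *Let $\gamma(n)\le\gamma<1/2$ for all $n$, and let $N$ be sufficiently large in terms of $\gamma$. For every rule there is an $N\times N$ game with $a=1$ in which $\Delta(n)\ge\frac12\sqrt n$ for all $n\ge1$.*

**Proof.** Given $N$ and $a=1$, the first updates do not depend on the game. Number the strategies so that the first two rows together, and also the first two columns together, have weight at most $2/N$ at stage $1$. Take

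$$A=\begin{pmatrix}1&0&1\\0&1&x\\0&y&1/2\end{pmatrix},$$

with the third row and the third column repeated to give size $N$. Choose $x,y=\frac12+O(1/N)$ such that

$$u=U_1-U_2,\qquad v=V_2-V_1$$

both equal $\frac12$ after stage $1$. Then also $U_3=U_2+O(1/N)$ and $V_3=V_2+O(1/N)$ at that time.

Suppose that from stage $2$ on only the first two rows and columns have been used, and in pure form. Then $u,v\in\mathbb Z+\frac12$. The difference $V_3-V_1$ has not decreased, so it is at least $\frac12-O(1/N)$. The same lower bound holds for $U_1-U_3$ until column $2$ is first used, and for $U_2-U_3$ afterwards. So for large $N$ exactly one row and one column are eligible, and they are among the first two.

By induction the play is forced, and $(u,v)$ moves to $(u+\operatorname{sign}v,\ v-\operatorname{sign}u)$. In such a step one of $|u|,|v|$ increases by $1$. The other decreases by $1$, unless it equals $\frac12$, in which case the point enters the next quadrant.

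Thus $R=|u|+|v|$ starts at $1$, never decreases, and increases within every $R$ stages. Hence $n\le R^2$. Finally, $U_1+U_2-V_1-V_2$ keeps its value $1+O(1/N)>0$ from stage $1$. So $\Delta(n)\ge R/2\ge\frac12\sqrt n$. ∎

## 8 Conclusions and remarks

For deterministic rules in $N\times N$ games, weakening by a constant amount of order $\ln N$ is necessary and sufficient for a guarantee $D/n$ with $D$ polylogarithmic in $N$. A growing tolerance $\gamma_0n^\delta$ with $0<\delta\le1$ costs, up to constant factors, the number of stages it takes to reach $\ln N$.

Our constants have not been optimized. The lower bound is asymptotic and says nothing about sizes met in practice. We do not know whether the transition takes place at a sharp multiple of $\ln N$. Nor do we know where in $[1/2,1]$ the quantity $D_N$ becomes finite for large $N$.

The game in theorem 2.3 is built against a deterministic rule, and randomized rules are not covered. For very unequal $r$ and $s$, theorem 2.2a) shows that a tolerance $7\sqrt{\ell_r\ell_s}$ is sufficient, but we have no matching lower bound.

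Finally, the uniform and proportional updates tested by van der Genugten [1998] are subject to our lower bounds, when started with uniform first updates. The upper bounds and theorem 4.1 concern different rules. In particular, we do not settle whether the strategies converge under his proportional update.
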